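# Common minimal displacement for commuting families of total asymptotically nonexpansive mappings, and a characterization of Banach spaces of nontrivial type

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonexpansive self-mapping $T$ of a convex set, the minimal displacement $\inf_x\|Tx-x\|$ equals the escape rate $\lim_n\|T^nx\|/n$. We prove that in every Banach space of nontrivial type this formula holds for total asymptotically nonexpansive mappings. Moreover, for a countable commuting family of such mappings, one sequence approaches all the minimal displacements at once. Fixed points, boundedness, continuity and summability are not assumed. Conversely, every Banach space of trivial type, in its given norm, contains a closed convex cone with two commuting, uniformly continuous, total asymptotically nonexpansive self-mappings that have approximate fixed points separately but not in common. Applications to block iterations and accretive operators are given.

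**MSC:** 47H09; 47H10; 46B07; 47H06

**Keywords:** total asymptotically nonexpansive mapping; minimal displacement; escape rate; Rademacher type

## 1 Introduction

In what follows, $E$ is a real Banach space and $C\subset E$ is nonempty and convex. The set $C$ need not be closed or bounded. Expectation is denoted by $\mathbb E$, and $\varepsilon=(\varepsilon_i)$ is a vector of independent uniform signs.

**Definition 1.1** The space $E$ has *nontrivial type* if there are $p\in(1,2]$ and $c<\infty$ such that
$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^p\le c\sum_i\|x_i\|^p$$
for all finite sequences in $E$. Otherwise $E$ has *trivial type*.

Uniformly smooth spaces and uniformly convex spaces have nontrivial type under every equivalent norm. So do some nonreflexive spaces [1].

**Definition 1.2** Let $T:C\to C$.

(1) $T$ is *asymptotically nonexpansive* [2] if $T^n$ is $k_n$-Lipschitz and $k_n\to1$.

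(2) $T$ is *total asymptotically nonexpansive* [3] if
$$\|T^nx-T^ny\|\le\|x-y\|+\nu_n\zeta(\|x-y\|)+\mu_n\qquad(x,y\in C,\ n\ge1),$$
where $\nu_n,\mu_n\ge0$ tend to zero and $\zeta$ is continuous and strictly increasing with $\zeta(0)=0$.

(3) The *minimal displacement* and the *escape rate* of $T$ are
$$d(T)=\inf_{x\in C}\|Tx-x\|,\qquad \tau(T)=\lim_{n\to\infty}\frac{\|T^nx\|}{n}.$$

For the mappings in (1) and (2), the limit exists and is independent of $x$ (Lemma 2.2). We say that $T$ has *approximate fixed points* if $d(T)=0$.

Iterative methods for common fixed points usually assume that a solution exists. Our starting point is the following statement of Phuangphoo and Kumam, given in abridged form.

**Theorem PK** [4] *Let $E$ be uniformly smooth and strictly convex with the Kadec-Klee property, and let $C$ be closed. Consider two countable families of closed, uniformly Lipschitz, uniformly total quasi-$\phi$-asymptotically nonexpansive self-mappings of $C$. If their common fixed point set $\Omega$ is nonempty and bounded then, under conditions on the parameters, a block hybrid projection sequence converges strongly to a point of $\Omega$.*

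We ask what remains when nothing is assumed about $\Omega$. The quasi-$\phi$ class is defined through its fixed points, so we use its parent class, Definition 1.2(2). For one nonexpansive mapping the answer is classical. Following Pazy [5] and Reich [6], Kohlberg and Neyman proved the next theorem.

**Theorem KN** [7] *If $T:C\to C$ is nonexpansive, then $d(T)=\tau(T)$. If, in addition, $E$ is reflexive and strictly convex with the Kadec-Klee property, then $T^nx/n$ converges strongly.*

Their proof uses the fixed points of the contractions $\theta x+(1-\theta)T$. These mappings need not be contractions when $T$ is only asymptotically nonexpansive. The argument also treats only one mapping at a time.

For bounded $C$, the closest results are Bruck's common fixed point theorem [8] and the work of Wiśnicki [9, 10], who treats commuting nonexpansive mappings and asymptotically nonexpansive mappings under the super fixed point property. According to the recent preprint [11], reflexive spaces have the fixed point property, so that work covers all superreflexive spaces. For general normed spaces, the existence of approximate fixed points of asymptotically nonexpansive mappings on bounded convex sets is recorded as a problem in [12]. Our proofs do not use [4] or [8–12].

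The main result of this paper is the following.

**Theorem 1.3** *The following conditions on a Banach space $E$ are equivalent.*

(a) *$E$ has nontrivial type.*

(b) *For every convex $C\subset E$ and every countable commuting family $\{T_i\}$ of total asymptotically nonexpansive self-mappings of $C$, there is a sequence $\{x_n\}\subset C$ such that*
$$\lim_{n\to\infty}\|T_ix_n-x_n\|=d(T_i)=\tau(T_i)\quad\text{for every } i.$$

(c) *Whenever two commuting, uniformly continuous, total asymptotically nonexpansive self-mappings $S,T$ of a closed convex subset of $E$ satisfy $d(S)=d(T)=0$, one has $\inf_x\max\{\|Sx-x\|,\|Tx-x\|\}=0$.*

Two distinct constant mappings show that commutativity cannot be omitted.

For affine mappings, a block average of an orbit gives the points in (b), as in the Markov-Kakutani argument. In the nonlinear case we use these averages as moving anchors in an iteration of Halpern's kind [13], and apply the anchors at random times. Shifting all the times amounts to applying one of the mappings, while a concentration inequality shows that the output hardly depends on the times. For the converse, we transport a variant of Alspach's mapping [14] along a slowly moving family of almost isometric copies of $\ell^1_n$.

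## 2 Preliminaries

For $U:C\to C$ and $r\ge0$, put
$$\omega(U,r)=\sup\{\|Ux-Uy\|-\|x-y\|:\ x,y\in C,\ \|x-y\|\le r\}.$$
We say that $T$ has *property* (P) if, for every $r$, the numbers $\omega(T^n,r)$ are finite and tend to zero. Every total asymptotically nonexpansive mapping has (P).

For commuting $T_1,\dots,T_k$ and $a\in\mathbb N_0^k$, let $T^a$ be the product of the corresponding powers. We write $e_j$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $\min a$ for the least coordinate of $a$.

**Lemma 2.1** *Let $T_1,\dots,T_k$ commute and have* (P). *For every $r$, the numbers $\omega(T^a,r)$ are bounded and tend to zero as $\min a\to\infty$. Every $T^a$ has* (P).

*Proof* Use induction on $k$ and the inequality
$$\omega(UV,r)\le\omega(V,r)+\omega\big(U,r+\omega(V,r)\big).$$
For the last assertion, discard the generators with exponent zero. □

**Lemma 2.2** *If $T$ has* (P), *then $\tau(T)$ exists, is independent of $x$, and satisfies $\tau(T)\le d(T)$.*

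*Proof* Put $s_m=\|T^mx-x\|$. By (P), $\limsup_n\|T^{n+m}x-T^nx\|\le s_m$. Summing along residue classes modulo $m$ gives $\limsup_n s_n/n\le s_m/m$. Hence $s_n/n\to\inf_m s_m/m\le s_1$. Independence of $x$ follows because $\|T^nx-T^ny\|$ is bounded in $n$. □

**Lemma 2.3** *Let $E$ have nontrivial type, with exponent $p$. There is a constant $K$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent random variables with finite ranges. If $Y=Y(\xi_1,\dots,\xi_m)\in E$ changes by at most $c_i$ in norm when only $\xi_i$ is changed, then*
$$\mathbb E\|Y-\mathbb EY\|\le K\Big(\sum_ic_i^p\Big)^{1/p}.$$

*Proof* Ivanisvili, van Handel and Volberg [15] proved that Rademacher type $p$ implies Enflo type $p$. That is, for all $m$ and all $f:\{\pm1\}^m\to E$,
$$\mathbb E\|f(\varepsilon)-f(-\varepsilon)\|^p\le K^p\sum_i\mathbb E\|f(\varepsilon)-f(\varepsilon^{(i)})\|^p,$$
where $\varepsilon^{(i)}$ has its $i$th sign reversed. Take independent copies $\xi^+,\xi^-$ of $\xi$ and apply this to $f(\varepsilon)=Y(\xi_1^{\varepsilon_1},\dots,\xi_m^{\varepsilon_m})$. Then average over $\xi^\pm$ and use Jensen's inequality. □

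The remaining lemmas are needed only for the converse. A *system of length $N$* is a linear map $X:\ell^1_N\to E$ with $\|X\|\le1$. A *refinement* of $X$ is its composition with a linear map $\ell^1_n\to\ell^1_N$ that sends the unit vectors to disjointly supported vectors of norm one. A *common refinement* of two systems uses the same map for both.

**Lemma 2.4** *Let $n,M\ge1$ and $0<\delta<1$.*

(1) (Pisier [16]) *If $E$ has trivial type, there is a system of length $n$ with $\|Xa\|\ge(1-\delta)\|a\|_1$ for all $a$.*

(2) *Every system of length $n(M+1)$ has a refinement of length $n$ annihilated by $M$ given functionals.*

(3) *Every system of length $n^{\lceil1/\delta\rceil+1}$ has a refinement $X'$ of length $n$ such that, for some $\rho\ge0$ and all $a$,*
$$(\rho-\delta)\|a\|_1\le\|X'a\|\le\rho\|a\|_1.$$

*Proof* For (2), choose a kernel vector in each group of $M+1$ coordinates.

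Part (3) is James's blocking argument [17]. Start with $\rho=1$ and divide the coordinates into groups of $n$. If no group satisfies the lower estimate, replace each group by a normalized combination that violates it. The resulting system has norm at most $\rho-\delta$. Repeat with $\rho-\delta$ in place of $\rho$. The process stops at the latest when $\rho\le\delta$. □

**Lemma 2.5** *Given $n,d\ge1$, $\delta>0$ and a finite set $\Gamma\subset[0,1]$, there is $N$ with the following property. Let $X,Y$ be systems of length $N$, and let $F\subset E$ be a subspace with $\dim F\le d$. Then $X,Y$ have a common refinement $X',Y'$ of length $n$ such that, for each $\theta\in\Gamma$, there are $u,v\in[-1,1]$ and functionals $g_\eta$ $(\eta\in\{\pm1\}^n)$ satisfying*
$$\|(1-\theta)X'+\theta Y'\|\le(1-\theta)u+\theta v+\delta,$$
$$\|g_\eta\|\le1,\qquad g_\eta|_F=0,\qquad|g_\eta(X'e_i)-\eta_iu|\le\delta,\qquad|g_\eta(Y'e_i)-\eta_iv|\le\delta.$$

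*Proof* The conclusions pass to further common refinements, so it suffices to treat one $\theta$. It also suffices to obtain $4\delta$ in place of $\delta$.

Put $Z=(1-\theta)X+\theta Y$. By Lemma 2.4(3), we may assume that
$$c\|a\|_1\le\|Za\|\le(c+\delta)\|a\|_1$$
for some $c\ge0$, with the length still as large as we wish. By the Hahn-Banach theorem, for each sign vector $\varepsilon$ there is $f_\varepsilon$ with $\|f_\varepsilon\|\le1$ and $f_\varepsilon(Ze_i)=c\varepsilon_i$. Set
$$u_i=\mathbb E\,\varepsilon_if_\varepsilon(Xe_i),\qquad v_i=\mathbb E\,\varepsilon_if_\varepsilon(Ye_i).$$
Then $(1-\theta)u_i+\theta v_i=c$. By the pigeonhole principle, one of these pairs $(u,v)$ is within $\delta$, in each coordinate, of $(u_i,v_i)$ for all $i$ in a set $A$ that is as large as we wish.

Choose distinct $i_1,\dots,i_n\in A$ uniformly at random, and let $I$ be the set they form. Let $h$ be a function of $\varepsilon$ with $|h|\le1$ and Walsh coefficients $\hat h(S)$. Given $i_l$, a set $S\not\subset\{i_l\}$ lies in $I$ with probability at most $n/|A|$. By Parseval's identity and the Cauchy-Schwarz inequality, the sum
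$$\sum_{S\subset I,\ S\not\subset\{i_l\}}|\hat h(S)|\tag{2.1}$$
has expectation at most $(2^nn/|A|)^{1/2}$, even if $h$ depends on $i_l$. For a fixed $h$, the same bound holds for the sum over all nonempty $S\subset I$.

Apply the first bound to $f_\varepsilon(Xe_{i_l})$ and $f_\varepsilon(Ye_{i_l})$. Apply the second to $f_\varepsilon(w)$, with $w$ in an Auerbach basis of $F$. For large $|A|$, some choice of indices makes all these sums, at most $2n+d$ in number, smaller than $\delta/d$. Refine $X,Y$ to these indices and put
$$\bar f_\eta=\mathbb E[f_\varepsilon\mid\varepsilon_{i_l}=\eta_l,\ l\le n],\qquad g_\eta=\tfrac12(\bar f_\eta-\bar f_{-\eta}).$$
Conditioning retains only the Walsh terms with $S\subset I$, and the subtraction removes the constant term. Thus the two coordinate estimates hold with $2\delta$, and $\|g_\eta|_F\|\le\delta$. Finally, subtract a norm-preserving extension of $g_\eta|_F$ and divide by $1+\delta$. □

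**Lemma 2.6** *Let $E$ have trivial type. Let lengths $n_k,n_k'$, finite sets $\Gamma_k\subset[0,1]$, and a decreasing sequence $\alpha_k\in(0,1)$ be given. There are systems $X_k,Y_k$ of length $n_k$ and $Z_k$ of length $n_k'$ such that the following hold for all finite sums*
$$w=\sum_{k\ge1}(X_ka_k+Y_kb_k+Z_kc_k).$$

(1) *With $b_0=c_0=0$, for every $k\ge0$,*
$$\|b_k\|_1+\|c_k\|_1+\|a_{k+1}\|_1\le(1+\alpha_{k+1})\|w\|.$$

(2) *For each $\theta\in\Gamma_k$ there are $u,v\in[0,1]$, independent of $w$, with*
$$\|ua_k+vb_k\|_1\le(1+\alpha_k)\|w\|,\qquad\|(1-\theta)X_k+\theta Y_k\|\le(1-\theta)u+\theta v+\alpha_k.$$

*Proof* Stage $k$ produces the final $X_k,Y_k,Z_k$, a provisional $X_{k+1}$ long enough for the next stage, and finitely many functionals. Put $\delta=\alpha_{k+1}/20$.

By Lemma 2.4(1) and (2), choose a long system $B$ with $\|Ba\|\ge(1-\delta)\|a\|_1$ that is annihilated by all earlier functionals. Apply Lemma 2.5 with $X=Y=B$, $\Gamma=\{0\}$, and $F$ the span of all systems chosen so far, including the provisional $X_k$. After refinement we have functionals of norm at most one that vanish on $F$ and satisfy
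$$\eta_ig_\eta(Be_i)\ge1-3\delta.\tag{2.2}$$

At stage $0$, take $B$ as the provisional $X_1$. At later stages, divide the coordinates of $B$ into three groups. Apply Lemma 2.5 to the provisional $X_k$ and the first group, using $\Gamma_k$ and the span of the final systems with index less than $k$. This gives the final $X_k,Y_k$ and $2^{n_k}|\Gamma_k|$ further functionals. By Lemma 2.4(2), refine the other two groups to $Z_k$ and a provisional $X_{k+1}$, both annihilated by these further functionals. The number of these functionals and the lengths of the final systems are known in advance, so all required lengths can be fixed before $B$ is chosen.

The functionals in (2.2) annihilate every system except $Y_k,Z_k,X_{k+1}$. Applying them to $w$ gives (1). The further functionals annihilate every system except $X_k,Y_k$. They give
$$\|ua_k+vb_k\|_1\le\|w\|+\delta(\|a_k\|_1+\|b_k\|_1)\le(1+4\delta)\|w\|.$$
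This proves (2) with $u,v\in[-1,1]$. If $v<0$, replace $(u,v)$ by $(1,0)$. Otherwise, if $u<0$, replace it by $(0,1)$. These replacements do not decrease $(1-\theta)u+\theta v$, and the first inequality of (2) then follows from (1). □

## 3 Main results

We first show that the increments of any family of points staying near an orbit can be matched by the displacements of a single point. The hypotheses are as follows.

(A1) $T_1,\dots,T_k:C\to C$ commute and have property (P).

(A2) $x\in C$, and $b:\mathbb N_0^k\to C$ satisfies $r:=\sup_a\|b(a)-T^ax\|<\infty$.

**Theorem 3.1** *Let $E$ have nontrivial type, assume* (A1) *and* (A2), *and put*
$$v_j=\limsup_{\min a\to\infty}\|b(a+e_j)-b(a)\|.$$
*Given $h\in(0,1)$ and integers $m,n\ge1$, choose $a_1,\dots,a_m$ independently, with $a_i$ uniform on $\Lambda_i=2in\mathbf 1+\{0,\dots,n-1\}^k$. Set $a_0=0$ and $a_{m+1}=2(m+1)n\mathbf 1$, and define*
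$$\begin{cases}y_0=x,\\ z_i=T^{a_i-a_{i-1}}y_{i-1},&1\le i\le m+1,\\ y_i=h\,b(a_i)+(1-h)z_i,&1\le i\le m,\\ Y=z_{m+1}.\end{cases}\tag{3.1}$$
*For every $\delta\in(0,1)$ there are $h$ and $m$ such that, for all sufficiently large $n$, with probability at least $1-\delta$,*
$$\|T_jY-Y\|\le v_j+\delta\qquad(j=1,\dots,k).$$

*Proof* By (A2) and Lemma 2.1, there is a finite $D$ bounding all the numbers $\|T_jx-x\|$ and $\|b(a+e_j)-b(a)\|$. Put
$$\rho=4r+D+5,\qquad\eta=\sup_{\min a\ge n}\omega(T^a,\rho).$$
Below, $o(1)$ denotes a deterministic quantity tending to zero as $n\to\infty$ with $h,m$ fixed. By Lemma 2.1, $\eta=o(1)$, and we assume $(m+2)\eta\le1$.

Every exponent in (3.1) has all coordinates at least $n$. This remains true if $a_1,\dots,a_m$ are all decreased by $e_j$. So each power increases a distance not exceeding $\rho$ by at most $\eta$. All distances to which we apply this are at most $\rho$.

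*Step 1. Each anchoring step is short.*

By induction, both $z_i$ and $y_i$ are within $r+i\eta$ of $T^{a_i}x$. Therefore
$$\|y_i-z_i\|=h\|b(a_i)-z_i\|\le h(2r+1).\tag{3.2}$$

*Step 2. The output is concentrated.*

By (3.2), $z_{i+1}$ is within $h(2r+1)+\eta$ of
$$T^{a_{i+1}-a_i}z_i=T^{a_{i+1}-a_{i-1}}y_{i-1},$$
and this point does not depend on $a_i$. Hence changing only $a_i$ changes $z_{i+1}$ by at most $2h(2r+1)+2\eta$. Each subsequent step multiplies the difference by $1-h$ and adds at most $\eta$. Thus $Y$ changes by at most
$$c_i=2h(2r+1)(1-h)^{m-i}+(m+2)\eta.$$
Since $\sum_{l\ge0}h^p(1-h)^{lp}\le h^{p-1}$, Lemma 2.3 gives
$$\mathbb E\|Y-\mathbb EY\|\le2K(2r+1)h^{1-1/p}+o(1).\tag{3.3}$$

*Step 3. Applying $T_j$ is comparable to shifting the times.*

Let $z_i',y_i',Y^{(j)}$ be generated with $a_1-e_j,\dots,a_m-e_j$, keeping $a_0$ and $a_{m+1}$ unchanged. Since $z_1=T^{a_1-e_j}T_jx$ and $z_1'=T^{a_1-e_j}x$, we have $\|z_1-z_1'\|\le D+\eta$.

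The two runs use the same exponents for $2\le i\le m$. Their anchors differ by at most $\min\{D,v_j+o(1)\}$. Finally,
$$T_jY=T^{a_{m+1}-a_m+e_j}y_m,\qquad Y^{(j)}=T^{a_{m+1}-a_m+e_j}y_m'.$$
Induction therefore gives
$$\|T_jY-Y^{(j)}\|\le(1-h)^mD+v_j+o(1).\tag{3.4}$$

*Step 4. Choice of the parameters.*

Choose $h$ with $2K(2r+1)h^{1-1/p}<\delta^2/(8(k+1))$, and then $m$ with $(1-h)^mD<\delta/4$. For large $n$, (3.3) and Markov's inequality give
$$\mathbb P\big(\|Y-\mathbb EY\|>\delta/4\big)\le\frac{\delta}{2(k+1)}.$$
The shift of the times is injective, and it takes the tuple outside $\Lambda_1\times\dots\times\Lambda_m$ with probability at most $m/n$. Consequently,
$$\mathbb P\big(\|Y^{(j)}-\mathbb EY\|>\delta/4\big)\le\frac{\delta}{2(k+1)}+\frac mn.$$
With probability at least $1-\delta/2-km/n$, we thus have $\|Y^{(j)}-Y\|\le\delta/2$ for every $j$. Together with (3.4), this proves the theorem. □

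**Theorem 3.2** *Let $E$ have nontrivial type. Let $\mathcal S$ be the semigroup with identity generated by a countable commuting family of total asymptotically nonexpansive self-mappings of $C$. There is a sequence $\{x_n\}\subset C$ such that*
$$\lim_{n\to\infty}\|UVx_n-Vx_n\|=d(U)=\tau(U)\qquad(U,V\in\mathcal S).\tag{3.5}$$

*Proof* Enumerate $\mathcal S$ as $U_1,U_2,\dots$, with repetitions if necessary. Each $U_j$ has (P). Fix $k$ and $x\in C$. By Lemma 2.2, there is $M$ such that
$$\frac{\|U_j^Mx-x\|}{M}<\tau(U_j)+\frac1k\qquad(j\le k).$$
With multi-indices referring to $U_1,\dots,U_k$, define the block averages
$$b(a)=\frac1{M^k}\sum_{u\in\{0,\dots,M-1\}^k}U^{a+u}x.$$
They satisfy (A2) by Lemma 2.1. Cancellation gives
$$b(a+e_j)-b(a)=\frac1{M^k}\sum_{u:\,u_j=0}\big(U^{a+u}U_j^Mx-U^{a+u}x\big).$$
The sum has $M^{k-1}$ terms, so $v_j\le\|U_j^Mx-x\|/M$.

Theorem 3.1 now supplies $y\in C$ with $\|U_jy-y\|\le\tau(U_j)+1/k$ for $j\le k$. Put $x_k=U^{N\mathbf 1}y$. For large $N$, Lemma 2.1 gives
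$$\|U_jU_lx_k-U_lx_k\|\le\tau(U_j)+2/k\qquad(j,l\le k).$$
The left side is at least $d(U_j)\ge\tau(U_j)$, which proves (3.5). □

**Theorem 3.3** *Let $E$ have trivial type. There are a closed convex cone $C\subset E$ and commuting, uniformly continuous mappings $T_+,T_-:C\to C$ such that*

(1) $\|T_\pm^nx-T_\pm^ny\|\le(1+\nu_n)\|x-y\|+\mu_n$ *for all $x,y\in C$, where $\nu_n,\mu_n\to0$;*

(2) $d(T_\pm)=\tau(T_\pm)=0$;

(3) $\|T_+x-T_-x\|\ge2$ *for every $x\in C$.*

*Proof* We construct a pair in an $L^1$-space and transfer it to $E$.

*Step 1. The model pair.*

Let $L^1$ be taken over $[-1,1]^{\mathbb N}$ with the product of the uniform probability measures. Define
$$(Rf)(\xi_1,\xi_2,\dots)=\operatorname{sign}\big(\xi_1+f(\xi_2,\xi_3,\dots)\big).$$
Integration in $\xi_1$ shows that $R$ is nonexpansive. Also $|Rf|=1$ almost everywhere, and $R(-g)=-Rg$ whenever $|g|=1$ almost everywhere.

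On $W=\mathbb R\oplus_1L^1$, put
$$A_\pm(t,f)=\big(\sqrt{t^2+1},\ \pm Rf\big).$$
These mappings are nonexpansive and commute, and $\|A_+z-A_-z\|=2$ for all $z$.

Put $\lambda_j=(1+j/2)^{-1/2}$ and $\lambda_j'=(2+j/2)^{-1/2}<\lambda_{j+1}$. Choose finite-dimensional spaces $F_0=\{0\},F_1,F_2,\dots$ such that
$$\operatorname{dist}(Rg,F_{j+1})\le\lambda_{j+1}-\lambda_j'\qquad(g\in F_j),$$
where, for $j\ge1$, $F_j$ consists of the functions measurable with respect to a finite partition. This is possible because $Rg$ depends only on the truncation of $g$ to $[-1,1]$, so $R(F_j)$ is compact. Define
$$\|(t,f)\|_*=\max\Big\{|t|,\ \sup_{j\ge0}\frac{\operatorname{dist}(f,F_j)}{\lambda_j}\Big\},$$
$$V=\{z\in W:\|z\|_*<\infty\},\qquad\mathcal K=\{(t,f):\|(t,f)\|_*\le t\}.$$
Then $\|z\|\le2\|z\|_*$, the set $B=\{z:\|z\|_*\le1\}$ is compact in $W$, and $\mathcal K$ is a closed convex cone.

For $(t,f)\in\mathcal K$, we have $\operatorname{dist}(Rf,F_0)=1$ and
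$$\operatorname{dist}(Rf,F_{j+1})\le\min\{1,\lambda_jt\}+\lambda_{j+1}-\lambda_j'\le\lambda_{j+1}\sqrt{t^2+1},$$
because $\min\{1,\lambda_jt\}\le\lambda_j'\sqrt{t^2+1}$. Hence $A_\pm\mathcal K\subset\mathcal K$.

*Step 2. Copies of $V$ in $E$.*

Put $c=10^4$, $\delta_m=1/(100m)$, and
$$\sigma(s)=\Big(1+\frac{\log(1+s)}{2c}\Big)^{1/3}\qquad(s\ge0).$$
Choose a decreasing sequence $\gamma_m\in(0,1]$ such that
$$\gamma_ms\le\frac1{m+1}\quad\text{whenever }\sigma(s)\le m+1.\tag{3.6}$$

The space $W$ is an $L^1$-space, and $B$ is compact. So for each $m\ge1$ there are conditional expectations $Q_{m,l}$ $(l\ge0)$, onto successively finer finite partitions, with
$$\sup_{z\in B}\|z-Q_{m,l}z\|\le\gamma_m\delta_m4^{-l-2}.$$
We may take $Q_{2k-1,0}=Q_{2k,0}$. Identify each range isometrically with some $\ell^1_n$.

Apply Lemma 2.6 with $\alpha_k=\delta_{2k}$ and with $\Gamma_k$ the multiples of $\delta_{2k-1}$ in $[0,1]$. Choose the lengths so that $G_{2k-1}:=X_k$ and $G_{2k}:=Y_k$ are defined on $Q_{2k,0}W$. Reindex the systems $Z_k$ as $Z_{m,l}$ $(m,l\ge1)$, with $Z_{m,l}$ defined on $Q_{m,l}W$.

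Let $E_0$ be the closed span of all the ranges. By Lemma 2.6(1), the coordinate maps $G_m^\sharp,Z_{m,l}^\sharp:E_0\to W$ are well defined, with $\|G_m^\sharp\|\le1+\delta_m$ and $\|Z_{m,l}^\sharp\|\le2$. Define $J_m:V\to E_0$ and $D_m:E_0\to W$ by
$$J_m=G_mQ_{m,0}+\sum_{l\ge1}\frac{2^l}{\delta_m}Z_{m,l}(Q_{m,l}-Q_{m,l-1}),\qquad D_m=G_m^\sharp+\sum_{l\ge1}\frac{\delta_m}{2^l}Z_{m,l}^\sharp.$$
The first series converges uniformly on $B$, so $J_m$ is uniformly continuous on multiples of $B$ for the norm of $W$. Moreover,
$$\|J_mz-G_mQ_{m,0}z\|\le\gamma_m\|z\|_*,\qquad\|D_m-G_m^\sharp\|\le2\delta_m.\tag{3.7}$$
By telescoping, $D_mJ_m=\mathrm{id}_V$. Also $D_mJ_{m'}=0$ for $m\ne m'$.

*Step 3. A path through the copies.*

For each $m$ there are $(1/\delta_m)$-Lipschitz functions $u,v:[0,1]\to[0,1]$, with $(u,v)=(1,0)$ at $0$ and $(u,v)=(0,1)$ at $1$, such that $q=(1-\theta)u+\theta v$ satisfies
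$$\|uG_m^\sharp+vG_{m+1}^\sharp\|\le1+\delta_m,\qquad\|(1-\theta)G_mQ_{m,0}+\theta G_{m+1}Q_{m+1,0}\|\le q+4\delta_m.\tag{3.8}$$
To obtain them, first assign values at the interior multiples of $\delta_m$. For odd $m$, use Lemma 2.6(2). For even $m$, use $(1,1)$ and Lemma 2.6(1). At all nodes, including the endpoints, the second estimate holds with $\delta_m$ in place of $4\delta_m$.

Now interpolate linearly. The operator in the second estimate is $2$-Lipschitz in $\theta$, and $(1-\theta)u+\theta v$ is $1$-Lipschitz in $\theta$ for fixed $u,v$. This gives (3.8). The norm of that operator is at least $\max\{\theta,1-\theta\}/(1+\delta_m)$, so $q\ge1/3$.

For a real parameter $\sigma=m+\theta\ge1$, put
$$H_\sigma=\frac{1+1/\sigma}{q}\big((1-\theta)J_m+\theta J_{m+1}\big),\qquad P_\sigma=\frac{uD_m+vD_{m+1}}{1+1/\sigma}.$$
The definitions agree at integers, and $P_\sigma H_\sigma=\mathrm{id}_V$. Since $12\delta_m\le1/(2\sigma)$, (3.7) and (3.8) give
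$$\|P_\sigma\|\le\frac{1+1/(2\sigma)}{1+1/\sigma}\le1-\frac1{4\sigma},\qquad\|H_\sigma z\|\le\Big(1+\frac2\sigma\Big)\|z\|+6\gamma_m\|z\|_*.\tag{3.9}$$

We have $\|D_m\|\le2$ and $\|J_mz\|\le3\|z\|_*$, and $q$ is $101m$-Lipschitz. Hence, on $[m,m+1]$, the maps $\sigma\mapsto P_\sigma$ and $\sigma\mapsto H_\sigma z$ are Lipschitz with constants $cm$ and $cm\|z\|_*$, respectively. Since $\sigma'(s)=1/(6c\,\sigma(s)^2(1+s))$, for $s\le s'$ we obtain
$$\|P_{\sigma(s')}-P_{\sigma(s)}\|\le\frac{s'-s}{6\sigma(s)(1+s)},\qquad\|(H_{\sigma(s')}-H_{\sigma(s)})z\|\le\frac{(s'-s)\|z\|_*}{6\sigma(s)(1+s)}.\tag{3.10}$$

*Step 4. The mapping $Px:=P_{\sigma(\|x\|)}x$ is nonexpansive on $E_0$.*

Let $s=\|x\|\le s'=\|x'\|$, and suppose first that $\sigma(s')\le\frac32\sigma(s)$. By (3.9) and (3.10),
$$\|Px'-Px\|\le\Big(1-\frac1{4\sigma(s')}+\frac1{6\sigma(s)}\Big)\|x'-x\|\le\|x'-x\|.$$
The general case follows by subdividing the segment from $x$ to $x'$.

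*Step 5. A right inverse of $P$ on $\mathcal K$.*

Let $z=(t,f)\in\mathcal K$. We have $\|H_\sigma z\|\ge\|P_\sigma H_\sigma z\|\ge t$ for every $\sigma$. By (3.10), the function $s\mapsto\|H_{\sigma(s)}z\|$ is therefore a contraction of $[t,\infty)$ into itself. Let $s(z)$ be its fixed point, and put $Hz=H_{\sigma(s(z))}z$. Then
$$t\le\|Hz\|=s(z)\le12t,\qquad PHz=z.$$

Take $z,z'\in\mathcal K$ with $s=s(z)\le s'=s(z')$. Since $s'-s\le\|Hz-Hz'\|$, (3.10) gives
$$\Big(1-\frac1{6\sigma(s)}\Big)\|Hz-Hz'\|\le\|H_{\sigma(s')}(z-z')\|\le\Big(1+\frac2{\sigma(s)}\Big)\|z-z'\|+\frac{12}{\sigma(s)}.\tag{3.11}$$
The second inequality uses (3.6), (3.9) and $\|z-z'\|_*\le2s'$.

On a bounded subset of $\mathcal K$, only finitely many $J_m$ occur. The first inequality thus makes $H$ uniformly continuous on each such set. Since $\sigma(s)\to\infty$, the second inequality then gives uniform continuity on all of $\mathcal K$.

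*Step 6. The required mappings.*

Let
$$C=\{x\in E_0:D_mx\in\mathcal K\text{ for every }m\}.$$
This is a closed convex cone. The coefficients in $H_\sigma$ and $P_\sigma$ are nonnegative, so $H\mathcal K\subset C$ and $PC\subset\mathcal K$. Define
$$T_\pm=HA_\pm P.$$
These mappings are uniformly continuous. Since $PH=\mathrm{id}$, they commute and $T_\pm^n=HA_\pm^nP$.

The first coordinate of $A_\pm^nz$ is at least $\sqrt n$. Hence Step 4 and (3.11) prove (1), with $\nu_n,\mu_n=O(1/\sigma(\sqrt n))$.

Next, $\tau(A_\pm)=0$, so by Theorem KN each $A_\pm$ has an approximate fixed point sequence in $\mathcal K$. By uniform continuity, its image under $H$ is one for $T_\pm$. With Lemma 2.2, this proves (2). Finally,
$$\|T_+x-T_-x\|\ge\|PT_+x-PT_-x\|=\|A_+Px-A_-Px\|=2.\qquad\square$$

*Proof of Theorem 1.3* Theorem 3.2 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. The pair in Theorem 3.3 satisfies $\max_\pm\|T_\pm x-x\|\ge1$ for every $x$, which gives (c)$\Rightarrow$(a). □

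**Remark 3.4**

(a) In spaces of nontrivial type, Theorem 3.2 extends the formula in Theorem KN in two ways: to total asymptotically nonexpansive mappings, and to countably many commuting mappings at once. Two countable families are covered whenever their union commutes.

(b) The $\ell^2$-sum of the spaces $\ell_n^{1+1/n}$ is reflexive, smooth and strictly convex, and has the Kadec-Klee property, but it has trivial type. These four properties together are therefore insufficient for Theorem 3.2.

(c) The converse uses two mappings, and they are not claimed to be Lipschitz. We do not characterize the spaces in which $d(T)=\tau(T)$ holds for every single mapping of the class.

## 4 Deduced theorems

If one orbit of a mapping with property (P) is bounded, its escape rate is zero. Theorem 3.2 therefore gives the following result, without reflexivity.

**Theorem 4.1** *Let $E$ have nontrivial type, and let $\{T_i\}$ be a countable commuting family of total asymptotically nonexpansive self-mappings of $C$. The family has a common approximate fixed point sequence if and only if $T_i^nx/n\to0$ for every $i$. In particular, it has one if $C$ is bounded.*

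We now turn to the spaces of Theorem PK. They are reflexive and have nontrivial type. Weak compactness, strict convexity and the Kadec-Klee property give the following fact.

$(*)$ If $\|g\|\le1$, and both $g(w_n)$ and $\|w_n\|$ tend to $\lambda$, then $w_n$ converges strongly to the unique $w$ with $g(w)=\|w\|=\lambda$.

**Theorem 4.2** *Let $E$ be uniformly smooth and strictly convex with the Kadec-Klee property. In Theorem 3.2, suppose that each generator has a nonexpansive power. Then $v(U)=\lim_nU^nx/n$ exists for all $U\in\mathcal S$, and*
$$Ux_n-x_n\to v(U),\qquad v(UV)=v(U)+v(V)\qquad(U,V\in\mathcal S).$$

*Proof* We first recall the argument of [7]. Let $N$ be nonexpansive with $\tau=\tau(N)>0$, and extend it to $\overline C$. Fix $x$, let $y_\theta=\theta x+(1-\theta)Ny_\theta$, and put $r_\theta=\|y_\theta-x\|$. Then $\theta r_\theta=(1-\theta)\|Ny_\theta-y_\theta\|\ge(1-\theta)\tau$. For fixed $n$, as $\theta\to0$,
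$$\|y_\theta-N^{n+1}x\|\le\theta\|x-N^{n+1}x\|+(1-\theta)\|y_\theta-N^nx\|\le\|y_\theta-N^nx\|-\tau+O(\theta).$$
Hence a weak$^*$ cluster point $g$ of norming functionals of $y_\theta-x$ satisfies $g(N^nx-x)\ge n\tau$ for all $n$. By $(*)$, $N^nx/n\to v(N)$, and $g$ norms $v(N)$. By smoothness, $g$ does not depend on $x$. Thus
$$g(Nx-x)\ge\tau(N)\qquad(x\in C).\tag{4.1}$$

Now let $U\in\mathcal S$ with $\tau(U)>0$, and choose $m$ so that $N=U^m$ is nonexpansive. Considering residue classes modulo $m$ shows that $v(U)$ exists and equals $v(N)/m$. For $V\in\mathcal S$, (4.1) gives
$$\sum_{l=0}^{m-1}g\big(U^{l+1}Vx_n-U^lVx_n\big)\ge m\tau(U).$$
By (3.5), the norm of each increment tends to $\tau(U)$. So each summand tends to $\tau(U)$, and $(*)$ yields $UVx_n-Vx_n\to v(U)$. If $\tau(U)=0$, the same conclusion follows directly from (3.5). Additivity follows from
$$UVx_n-x_n=(UVx_n-Vx_n)+(Vx_n-x_n).\qquad\square$$

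**Remark 4.3** The assumption of a nonexpansive power cannot be omitted. On the Euclidean plane $\mathbb C$, put
$$\gamma(r)=re^{i\log\log(r+2)},\qquad Tz=\gamma(|z|+1).$$
Then $T^nz=\gamma(|z|+n)$, and $T^n$ is Lipschitz with constant $(1+\log^{-2}(n+2))^{1/2}$. So $T$ is asymptotically nonexpansive, and $d(T)=\tau(T)=1$. Nevertheless, every point of the unit circle is a cluster point of $T^nz/n$.

## 5 Applications

The first application describes the unmodified block iteration when no common fixed point is assumed.

**Theorem 5.1** *Let $E$ be uniformly smooth and strictly convex with the Kadec-Klee property. Let $T_1,\dots,T_k:C\to C$ be commuting nonexpansive mappings, and let $G=\sum_i\beta_iT_i$, where $\beta_i\ge0$ and $\sum_i\beta_i=1$. Then, for every $x\in C$,*
$$\frac{G^nx}{n}\to\bar v:=\sum_i\beta_iv(T_i),\qquad d(G)=\|\bar v\|.$$

*Proof* By Theorem 4.2, $Gx_n-x_n\to\bar v$, so $\tau(G)\le d(G)\le\|\bar v\|$. We may assume $\bar v\ne0$. Let $g$ be its norming functional.

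We have $\|T_iT^ax_n-T^ax_n\|\le\|T_ix_n-x_n\|\to\tau(T_i)$. Hence (4.1) and $(*)$ show that
$$\eta_n:=\max_i\sup_a\|T_iT^ax_n-T^ax_n-v(T_i)\|\to0.$$
Fix $n$, and put $z_l=T^{\lfloor l\beta\rfloor}x_n$, with integer parts taken in each coordinate. Summing increments gives $\limsup_l\|z_l/l-\bar v\|\le\eta_n$. By nonexpansiveness, the left side does not depend on $n$, so $z_l/l\to\bar v$.

Let $g_l$ norm $z_l-x$. By smoothness, $g_l\to g$ weak$^*$. From $g_l(T_iz_l-T_ix)\le g_l(z_l-x)$ we obtain
$$g_l(T_ix-x)\ge g_l(v(T_i))-\eta_n.$$
Let $l\to\infty$ and then $n\to\infty$, and sum with the weights $\beta_i$. This gives $g(Gx-x)\ge\|\bar v\|$ for all $x\in C$. Thus $g(G^nx-x)\ge n\|\bar v\|$, and $(*)$ completes the proof. □

Recall that an operator $A$ in $E$ is *$m$-accretive* if $(\mathrm{id}+\lambda A)^{-1}$ is a nonexpansive mapping defined on all of $E$ for every $\lambda>0$. In a Hilbert space, these are the maximal monotone operators.

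**Theorem 5.2** *Let $E$ have nontrivial type, and let $A,B$ be $m$-accretive operators whose resolvents $T=(\mathrm{id}+A)^{-1}$ and $S=(\mathrm{id}+B)^{-1}$ commute. There are $z_n\in E$, $a_n\in Az_n$ and $b_n\in Bz_n$ such that*
$$\|a_n\|\to\operatorname{dist}(0,\operatorname{ran}A),\qquad\|b_n\|\to\operatorname{dist}(0,\operatorname{ran}B).$$

*Proof* Take $\{x_n\}$ from Theorem 3.2, and put
$$z_n=TSx_n=STx_n,\qquad a_n=Sx_n-z_n,\qquad b_n=Tx_n-z_n.$$
Then $a_n\in Az_n$ and $\|a_n\|\le\|x_n-Tx_n\|\to d(T)$. Since $\operatorname{ran}(\mathrm{id}-T)=\operatorname{ran}A$, we have $d(T)=\operatorname{dist}(0,\operatorname{ran}A)$. The argument for $B$ is the same. □
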